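\documentclass[10pt, a4paper, reqno]{amsart}
\usepackage{amsmath, amssymb, enumerate}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Left invertibility with nearly uniform quantizers]{Left invertibility in dimension 1 with nearly uniform quantizers: intervals of exceptional gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the system $x^+=ax+u$, with inputs in a finite alphabet of minimum distance $d$ and a quantized output. Dubbini, Monge and Bicchi proved that, when all quantization cells have length $1$, uniform left invertibility with $|a|>d-1$ is possible only for algebraic $a$. We show that this fails under arbitrarily small changes of the cell lengths. For every alphabet with $d>2$ and every small $\epsilon$, a single partition with cell lengths in $[1,1+\epsilon]$ makes the system invertible for all $|a|\le d-1+\kappa$, where $\kappa>0$ does not depend on $\epsilon$. The delay is $O(\log(1/\epsilon))$, and this order is optimal for such an interval of gains. We also bound what any partition into intervals of length at least $1$ can achieve. For the alphabet $\{\pm d/2\}$ the two bounds agree asymptotically: the supremum of the measure of the set of invertible gains with $|a|>d-1$ is $2/d+O(d^{-2})$ as $d\to\infty$.
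\end{abstract}

\maketitle

\section{Introduction}

A control system is left invertible when its outputs determine its inputs, and uniformly left invertible (ULI) when they do so with a bounded delay. We study this property for the scalar system $x^+=ax+u$. The input is taken from a finite alphabet, and the output only tells which cell of a fixed partition of $\R$ contains the state.

Left invertibility with finite inputs and quantized outputs was studied for contractive systems in \cite{DPB1}. The scalar linear case with a uniform partition is the subject of Dubbini, Monge and Bicchi \cite{DMB}. They compare ULI with left D-invertibility, a sufficient condition that involves only the distance between two trajectories. If the cells have length $1$ and $d$ is the least distance between two input symbols, this condition reads $|a|\le d-1$. Call a gain $a$ \emph{exceptional} if $|a|>d-1$ and the system is nevertheless ULI. By \cite[Theorem 2]{DMB} every exceptional gain is algebraic, and the main theorem of that paper states that those of bounded degree can accumulate only at $\pm(d-1)$. The underlying quantitative form of Kronecker's theorem is proved in \cite{DM}. In \cite{DPB2} the equivalence of the two notions is extended to every dimension, for matrices with algebraically independent entries, so that the exceptions again form a null set.

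These equivalence results concern exactly uniform partitions. Our purpose is to find how far they extend to other partitions, a question on which we know of no earlier result. We allow only cells of length at least $1$, so that nothing can be gained from a finer resolution. We obtain the following.

\begin{itemize}
\item For every alphabet with $d>2$, the exceptional gains of a suitable partition with cell lengths in $[1,1+\epsilon]$ include two intervals, which do not shrink as $\epsilon\to0$ (Theorem \ref{th_all}). The delay is $O(\log(1/\epsilon))$, and no smaller order is possible on such intervals (Theorem \ref{th_delay}).
\item For the alphabet $\{\pm d/2\}$ the intervals can reach $|a|=b$ whenever $b>d-1$, $d>b+1/b$ and $d>(b+1)(1-b^{-2})$ (Theorem \ref{th_binary}).
\item For every alphabet and every partition into intervals of length at least $1$, ULI fails for almost every $a$ such that $|a|>2$ and $d<(|a|+1)(1-(|a|-1)^{-2})$ (Theorem \ref{th_converse}). The null set left out can have Hausdorff dimension $1$ (Theorem \ref{th_binary} and Example \ref{ex_ten}).
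\end{itemize}

Thus, for two opposite inputs and large gains, the distance $d$ needed to invert on an interval of gains around $a$ drops from $|a|+1$ to $|a|+1-1/|a|+O(a^{-2})$ once the partition may be chosen. An arbitrarily small spread of the cell lengths is enough to obtain this.

The main tool is a piecewise logarithmic quantizer. In logarithmic coordinates a large orbit is close to an arithmetic progression. If the frequencies of the pieces are commensurable, the positions of the orbit inside the successive cells depend essentially on just two numbers modulo $1$, whatever the arithmetic nature of $a$. Random phases then deal with all values of these two numbers at once. Logarithmic quantizers are classical in stabilization \cite{EM}, and the combination of a random set with a discretized parameter space is familiar from work on the Erd\H{o}s similarity problem \cite{Kol}. The converse adapts Pisot's sequences \cite{Pis}, which Boyd \cite{Boy} used to produce numbers with badly distributed powers.

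Section 2 states the problem and reduces it to the motion of a midpoint. Section 3 collects the arithmetic facts that we need. Section 4 contains the construction and the theorems, Section 5 gives two examples, and Section 6 lists what remains open. The notations are summarized in Section 7.

\section{Statement of the problem}

\begin{Definition}\label{def_partition}
A partition $\mathcal P=\{[t_i,t_{i+1}[\}_{i\in\Z}$ of $\R$ is \emph{coarse} if $t_{i+1}-t_i\ge1$ for every $i$. It is \emph{$\epsilon$-uniform} if
\[1\le t_{i+1}-t_i\le1+\epsilon\qquad\text{for every }i.\]
Its set of thresholds is $T=\{t_i:i\in\Z\}$, and $q_{\mathcal P}(x)=i$ for $x\in[t_i,t_{i+1}[$. $\diamondsuit$
\end{Definition}

The uniform partition is the one with $T=\Z$. We consider the system
\begin{equation}\label{system}
\left\{\begin{array}{l}
x(k+1)=ax(k)+u(k)\\
y(k)=q_{\mathcal P}(x(k)),
\end{array}\right.
\end{equation}
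where $x(k)\in\R$ and $u(k)$ belongs to a finite set $\mathcal U\subset\R$ with at least two elements. Put
\[d=\min\{|u-u'|:u,u'\in\mathcal U,\ u\ne u'\},\qquad \eta(a)=1-\frac{d}{|a|+1}.\]

\begin{Definition}\label{def_uli}
Two trajectories $x,x'$ of (\ref{system}), with arbitrary initial states, form an \emph{ambiguous pair of length $N$} if $u(0)\ne u'(0)$ and $y(k)=y'(k)$ for $0\le k\le N$. The system is \emph{ULI in $N$ steps} if there is no such pair, and \emph{ULI} if this holds for some $N$. $\diamondsuit$
\end{Definition}

This is the notion of \cite{DMB}. The waiting time allowed there makes no difference for $a\neq0$, since every state can be reached at every instant. The rule that recovers the input from the outputs may depend on $a$.

By \cite[Proposition 1]{DMB}, the system with the uniform partition is left D-invertible exactly when $|a|\le d-1$, that is, when $\eta(a)\le0$.

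\begin{Definition}\label{def_exc}
The \emph{exceptional set} $E(\mathcal P)$ of a coarse partition is the set of gains $a$ with $|a|>d-1$ for which (\ref{system}) is ULI. $\diamondsuit$
\end{Definition}

Given two trajectories, we use their difference $z=x-x'$ and their midpoint $m=(x+x')/2$. They satisfy
\[z(k+1)=az(k)+v(k),\qquad m(k+1)=am(k)+c(k),\]
where $v=u-u'$ and $c=(u+u')/2$. If the two states lie in the same cell, then
\begin{equation}\label{eq_samecell}
\dist(m(k),T)\ge |z(k)|/2 .
\end{equation}
Conversely, strict inequality in (\ref{eq_samecell}) implies that they lie in the same cell.

\begin{Lemma}\label{lem_diff}
Let $\mathcal P$ be $\epsilon$-uniform and let $\ell=1+\epsilon$.
\begin{enumerate}[(i)]
\item If $d\ge\ell(|a|+1)$, the system is ULI in one step.
\item If $|a|>1$ and $d\ge\ell(|a|+1/|a|)$, every ambiguous pair of length $N$ satisfies $v(k)\ne0$ and $|z(k)|>(d-\ell)/|a|$ for $0\le k<N$.
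\item If in addition to the hypotheses of (ii) $\mathcal U$ has two elements, then $|z(k)|\ge 1-\eta(a)-d|a|^{k-N}$ for $0\le k\le N$.
\end{enumerate}
\end{Lemma}

\emph{Proof:} In an ambiguous pair $|z(k)|<\ell$ for $k\le N$. In case (i) we would have $|z(1)|\ge d-|a|\ell\ge\ell$, which is impossible.

In case (ii), suppose that $v(k)\ne0$ and $k+2\le N$. Then $|z(k+1)|>d-|a|\ell\ge\ell/|a|$, and $v(k+1)=0$ would give $|z(k+2)|>\ell$. By induction $v(k)\ne0$ for all $k<N$. For these $k$ we get $|az(k)|\ge d-|z(k+1)|>d-\ell$.

In case (iii), for $k<N$ we have $|v(k)|=d$, while $|az(k)|$ and $|z(k+1)|$ are smaller than $d$. Hence $|z(k+1)|=d-|a||z(k)|$. So the quantity $|z(k)|-d/(|a|+1)$ is multiplied by $-|a|$ at each step, and its modulus is at most $d$ at time $N$. $\diamondsuit$

\medskip
For the negative results we fix two symbols $u_0,u_0+d\in\mathcal U$. For $a\ne1$ we write
\[m_a=\frac{u_0+d/2}{1-a}.\]

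\begin{Lemma}\label{lem_amb}
Let $a\ne0,1$. Suppose that for some $\xi\in\R$
\begin{equation}\label{eq_survive}
\dist(m_a+\xi a^k,T)>\frac{1-\eta(a)}2\qquad\text{for }0\le k\le N.
\end{equation}
Then the system is not ULI in $N$ steps.
\end{Lemma}

\emph{Proof:} Put $m(k)=m_a+\xi a^k$ and $z(k)=(-\sgn a)^k\,d/(|a|+1)$. Then $m(k+1)-am(k)=u_0+d/2$ and $z(k+1)-az(k)=\pm d$. So $m\pm z/2$ are two trajectories whose inputs are, at every instant, $u_0$ and $u_0+d$ in some order. By (\ref{eq_survive}) their outputs agree up to time $N$. $\diamondsuit$

\medskip
For the uniform partition $E(\mathcal P)$ is countable, by \cite[Theorem 2]{DMB}. We address the following question.

\begin{Problem}
Determine how large $E(\mathcal P)$ can be when $\mathcal P$ is coarse, and when $\mathcal P$ is $\epsilon$-uniform with $\epsilon$ arbitrarily small. $\diamondsuit$
\end{Problem}

\section{Mathematical background}

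We write $\|x\|=\dist(x,\Z)$. The first lemma is the classical construction of Pisot sequences \cite{Pis,Boy}, with the integers replaced by any set that has gaps at most $1$.

\begin{Lemma}\label{lem_pisot}
Suppose that $W\subset\R$ meets every closed interval of length $1$. Let $2<g<|a_*|$ and $R\ge1/(|a_*|-g)$. Then there are $\hat a,\xi\in\R$ with $|\hat a-a_*|\le1/R$ and $|\xi|\le R+2$ such that
\[\dist(\xi\hat a^k,W)\le\frac1{2(g-1)^2}\qquad\text{for all }k\ge0.\]
\end{Lemma}

\emph{Proof:} Take $w_0\in W\cap[R,R+1]$ and $a_0=a_*$. Recursively choose $w_{k+1}\in W$ with $|w_{k+1}-a_kw_k|\le1/2$, and put $a_{k+1}=w_{k+1}/w_k$. Thus $|a_{k+1}-a_k|\le1/(2|w_k|)$.

If $|a_j|\ge g$ for $j\le k$, then $|w_j|\ge Rg^j$ for $j\le k$. It follows that $|a_{k+1}-a_*|\le\sum_j 1/(2Rg^j)\le1/R$, and so $|a_{k+1}|\ge g$. These inequalities therefore hold for every $k$, and $a_k$ tends to a limit $\hat a$ with $|\hat a-a_*|\le1/R$ and $|\hat a|\ge g$. Moreover
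\[|w_{k+1}-\hat aw_k|=|w_k||a_{k+1}-\hat a|\le\sum_{j>k}\frac{|w_k|}{2|w_j|}\le\frac1{2(g-1)}.\]
Hence $w_k\hat a^{-k}$ tends to a limit $\xi$, and
\[|\xi\hat a^k-w_k|\le\sum_{j\ge k}|\hat a|^{k-j-1}|w_{j+1}-\hat aw_j|\le\frac1{2(g-1)^2}.\]
The case $k=0$ gives the bound on $\xi$. $\diamondsuit$

\medskip
The next lemma is a version of the estimate for rational gains in \cite[Proposition 5]{DMB} which keeps track of the size of the solution.

\begin{Lemma}\label{lem_rational}
Let $p,q$ be coprime nonzero integers, $\vartheta\in\R$ and $N\ge0$. There is $s\in[0,1[$ such that $\|p^kq^{N-k}s-\vartheta\|\le1/(2|p|)$ for $0\le k\le N$.
\end{Lemma}

\emph{Proof:} The conditions depend only on $s$ modulo $1$. For $N=0$ take $s=\vartheta$. If $s'$ is a solution for $N-1$, then $s=(s'+i)/p$ satisfies the conditions with $k\ge1$ for every $i\in\Z$. As $i$ varies, $q^Ns$ runs through a coset of $p^{-1}\Z$ modulo $1$, so some $i$ also satisfies the condition with $k=0$. $\diamondsuit$

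\begin{Remark}\label{rem_digits}
Let $\Lambda,G\ge2$ be integers. Consider the positive numbers whose fractional part has base $\Lambda$ digit $0$ in all sufficiently large positions divisible by $G$. Inside any open interval of $]0,\infty[$ they contain a self-similar set made of $\Lambda^{G-1}$ disjoint copies of itself with ratio $\Lambda^{-G}$. Its Hausdorff dimension is $1-1/G$ \cite[Theorem 9.3]{Fal}. Letting $G\to\infty$, we see that the set of $s>0$ for which
\[\{\nu\ge0:\|\Lambda^\nu s\|\le1/\Lambda\}\]
is infinite with bounded gaps has Hausdorff dimension $1$ in every such interval. $\diamondsuit$
\end{Remark}

\section{ULI: the logarithmic approach}

By Lemma \ref{lem_diff} and (\ref{eq_samecell}), the midpoint of an ambiguous pair stays away from the thresholds. We shall build a partition for which no large midpoint can do so for long.

Here is the mechanism in a simple case. Suppose that near three consecutive points of an orbit $\xi a^j$, with $a$ close to $3$, the thresholds are equally spaced in $\log x$, with frequencies in the ratio $1:3:9$. The positions of these points inside their cells have the form $\psi_j=3^j(s_0+js_1)+\vartheta_j$ modulo $1$, where $s_0$ depends on $\xi$, $s_1$ depends on $a$, and the phases $\vartheta_j$ are ours to choose. The combination $\psi_2-6\psi_1+9\psi_0$ depends on neither $s_0$ nor $s_1$. If we make it equal to $1/2$, the three points cannot all be near the centres of their cells. In general we replace this explicit relation by a counting argument.

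\subsection{Construction of the partition}

Fix $1<b_0<b$ and a set $\mathcal C\subset\R$ with $r\geq1$ elements. Put
\[A=\{a\in\R:b_0\le|a|\le b\},\qquad\gamma=\frac{\max_{c\in\mathcal C}|c|}{b_0-1}.\]
An \emph{orbit} with gain $a\in A$ is a sequence with $m(k+1)=am(k)+c(k)$ and $c(k)\in\mathcal C$ for all $k\ge0$. It can be written as
\begin{equation}\label{eq_orbit}
m(k)=\xi a^k+\beta(k),\qquad\beta(k)=-\sum_{i\ge0}a^{-i-1}c(k+i),\qquad|\beta(k)|\le\gamma.
\end{equation}
We call $\xi$ its \emph{amplitude}. Given $0<\eta<1$, we say that the orbit is \emph{stopped by time $N$} if $\dist(m(k),T)<(1-\eta)/2$ for some $0\le k\le N$.

\begin{Proposition}\label{prop_main}
Let $\alpha\in\{1,2\}$ and $0<\eta<1$ satisfy $rb^\alpha\eta<1$, and let $\tau\in\R$, $R>0$ and $a_*\in A$. There is a constant $K$ such that, for every sufficiently small $\epsilon>0$, one can find an $\epsilon$-uniform partition with
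\[T\cap[-R,R]=(\tau+\Z)\cap[-R,R],\]
an integer $\Lambda\ge2$ and a real $\lambda>0$ with $\lambda\log|a_*|\in\Z$, for which the following holds. Consider any orbit with gain $a\in A$ and amplitude $|\xi|\ge(1-\eta)/2$.
\begin{enumerate}[(a)]
\item If $\alpha=2$, the orbit is stopped by time $K\log(1/\epsilon)$.
\item If $\alpha=1$, the orbit is stopped by time $GK\log(1/\epsilon)$, provided that among any $G$ consecutive integers $\nu\ge0$ at least one satisfies
\begin{equation}\label{eq_good}
\bigl\|\Lambda^\nu\lambda\log|a|\bigr\|\le1/\Lambda .
\end{equation}
\end{enumerate}
\end{Proposition}

\emph{Proof:} Fix $\delta>0$ with $rb^\alpha(\eta+14\delta)<1$. In particular $\eta+14\delta<1$. Implied constants, and the meaning of ``$\epsilon$ small'', depend only on $\delta$ and on the data fixed so far. Put
\[h_0=\log b_0,\qquad h_1=\log b,\qquad Q=\lceil6/\epsilon\rceil,\qquad\rho=1/Q.\]
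For an integer $n\ge1$, to be chosen in Step 2, put
\[I=\lceil Q(2+nh_1)\rceil,\qquad P=3+nh_1,\qquad\Lambda=\lceil nQe^P/\delta\rceil.\]
The frequencies will be proportional to the integers $f_i=\lfloor Qe^{i\rho}\rfloor$, $0\le i\le I$. Note that $(I+1)\rho\le P$, so $f_i\le Qe^P$. Note also that $\Lambda=O(nQb^n)$.

\medskip
\emph{Step 1: a finite list of tests.} For an orbit with $\xi\ne0$ and an instant $k_0\ge0$, consider the vector $\omega\in\R^n$ given by
\begin{equation}\label{eq_omega}
\omega_j=\sgn(\xi a^{k_0+j})\,\beta(k_0+j),\qquad0\le j<n.
\end{equation}
There is a set $\Omega\subset\R^n$ with $O(r^n)$ elements that approximates all these vectors within $\delta$ in the maximum norm. To see this, truncate the series in (\ref{eq_orbit}) after $L$ terms, where $\gamma b_0^{-L}\le\delta/2$. The truncated sum is one of at most $r^L$ fixed continuous functions of $a\in A$. With a further error of at most $\delta/2$, we can therefore replace $a$ by a gain of the same sign taken from a finite set independent of $n$. The resulting vector is determined by that gain, by $\sgn(\xi a^{k_0})$, and by at most $n+L$ elements of $\mathcal C$.

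A \emph{test} is a tuple $(\bar\sigma,\bar h,\bar s_0,\bar s_1,\bar\omega)$ with $\bar\omega\in\Omega$,
\[\bar\sigma\in[1,1+h_1]\cap\Bigl(1+\frac{\delta\rho}2\Z\Bigr),\qquad
\bar h\in[h_0,h_1]\cap\Bigl(h_0+\frac{\delta\rho}{2n}\Z\Bigr),\]
and $\bar s_0,\bar s_1\in[0,1[\,\cap\,\Lambda^{-1}\Z$. If $\alpha=1$ we also require $\bar s_1=0$. The number of tests is
\begin{equation}\label{eq_count}
O(nQ^2\Lambda^\alpha r^n)=O\bigl(n^3Q^4(rb^\alpha)^n\bigr).
\end{equation}

\medskip
\emph{Step 2: choice of break points and phases.} For $0\le i\le I$ choose $\zeta_i\in[i\rho,(i+1)\rho[$ and $\vartheta_i\in[0,1[$, all independently and uniformly at random. We say that a test is \emph{passed at step $j$}, where $0\le j<n$, if for some $i<I$
\begin{gather}
\zeta_i+3\delta\rho\le\bar\sigma+j\bar h\le\zeta_{i+1}-3\delta\rho,\label{eq_pass1}\\
\|f_i(\bar s_0+j\bar s_1)+\vartheta_i+\bar\omega_j\|<\frac{1-\eta}2-4\delta.\label{eq_pass2}
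\end{gather}

Fix a test and a step $j$, and put $w=\bar\sigma+j\bar h$. Since $1\le w\le1+nh_1$, we have $\zeta_0<w<\zeta_I$. So (\ref{eq_pass1}) holds for a unique $i$ unless some break point is within $3\delta\rho$ of $w$. The break points have density $1/\rho$ on disjoint intervals, so this happens with probability at most $6\delta$. Given the break points and the index $i$, condition (\ref{eq_pass2}) fails with probability $\eta+8\delta$. Hence the test is not passed at step $j$ with probability at most $\eta+14\delta$.

This event depends only on the pairs $(\zeta_i,\vartheta_i)$ with $|i-\lfloor Qw\rfloor|\le1$. For small $\epsilon$ we have $Qh_0\ge3$, so the events for different $j$ are independent. By (\ref{eq_count}), the probability that some test is passed at no step is
\[O\Bigl(n^3Q^4\bigl(rb^\alpha(\eta+14\delta)\bigr)^n\Bigr).\]
Take $n=\lceil K_1\log Q\rceil$ with $K_1$ a large constant. For small $\epsilon$ the probability is then less than $1$. We fix break points and phases for which every test is passed at some step.

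\medskip
\emph{Step 3: the partition.} Since $Qh_0/\delta\ge1$, we can choose $\lambda\in[Q/\delta,2Q/\delta]$ with $\lambda\log|a_*|\in\Z$. For $\nu\ge0$ put $Y_\nu=Q\lambda\Lambda^\nu$, so that $Y_0\ge Q^2/\delta$. We call \emph{zones} the nonempty intervals among
\[Z_{\nu,i}=\{x>0:\ \zeta_i+\delta\rho\le\log(x/Y_\nu)\le\zeta_{i+1}-\delta\rho\},\qquad\nu\ge0,\ 0\le i<I.\]
The zones with a given $\nu$ lie in $[Y_\nu,e^PY_\nu]$, at mutual distance at least $2\delta\rho Y_0\geq Q$. Moreover $\Lambda\ge2e^P$. So for small $\epsilon$ all zones are at distance at least $Q$ from one another and from $[-R,R]$.

On $Z_{\nu,i}$ define
\[\psi(x)=\Lambda^\nu\lambda f_i\log(x/Y_\nu)+\vartheta_i.\]
There $\psi'(x)=f_iY_\nu/(Qx)$ and $e^{i\rho}\le x/Y_\nu\le e^{(i+2)\rho}$, whence
\begin{equation}\label{eq_slope}
1-3\rho\le(1-\rho)e^{-2\rho}\le\psi'(x)\le1 .
\end{equation}

We construct a continuous, piecewise smooth function $\phi:\R\to\R$ with $1-3\rho\le\phi'\le1$. It will satisfy $\phi(x)=x-\tau$ on $[-R,R]$, and $\phi(\pm x)\equiv\pm\psi(x)$ modulo $1$ for $x$ in a zone. Start from $[-R,R]$ and proceed outwards on both sides, taking $\phi$ affine on each gap. A gap has length at least $Q$. As the slope ranges over $[1-3\rho,1]$, the increment of $\phi$ on the gap therefore fills an interval of length at least $3$. So a suitable slope gives the required value modulo $1$ at the next zone.

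Let $T=\phi^{-1}(\Z)$. Since $(1-3\rho)^{-1}\le1+\epsilon$, this defines an $\epsilon$-uniform partition, with the prescribed thresholds in $[-R,R]$. Furthermore
\begin{equation}\label{eq_dist}
\dist(x,T)\le(1+\epsilon)\,\|\psi(|x|)\|\qquad\text{whenever $|x|$ lies in a zone.}
\end{equation}

\medskip
\emph{Step 4: every orbit is stopped.} Consider an orbit as in the statement, and put $h=\log|a|$. Let $\nu\ge0$ be the least integer that satisfies $Y_\nu\ge|\xi|$ and, if $\alpha=1$, also (\ref{eq_good}). Let $k_0\ge1$ be the first instant with $|\xi a^{k_0}|\ge eY_\nu$. Define $\omega$ by (\ref{eq_omega}), and put
\[\sigma=\log(|\xi a^{k_0}|/Y_\nu)\in[1,1+h_1],\qquad s_0=\Lambda^\nu\lambda\sigma,\qquad s_1=\Lambda^\nu\lambda h.\]
There is a test with $\max_j|\omega_j-\bar\omega_j|\le\delta$ and
\[|\sigma-\bar\sigma|\le\frac{\delta\rho}2,\qquad|h-\bar h|\le\frac{\delta\rho}{2n},\qquad\|s_0-\bar s_0\|\le\frac1\Lambda,\qquad\|s_1-\bar s_1\|\le\frac1\Lambda.\]
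For $\alpha=1$ the last inequality is (\ref{eq_good}). Let $j$ and $i$ satisfy (\ref{eq_pass1}) and (\ref{eq_pass2}) for this test.

Put $X=|\xi a^{k_0+j}|=Y_\nu e^{\sigma+jh}$. We have $X\ge Q^2/\delta$ and $|\omega_j|\le\gamma$. For small $\epsilon$ it follows that
\[|m(k_0+j)|=X+\omega_j,\qquad\Bigl|\log\frac{X+\omega_j}X\Bigr|\le\frac{2\gamma}X\le\delta\rho .\]
Also $|\sigma+jh-\bar\sigma-j\bar h|\le\delta\rho$. By (\ref{eq_pass1}), both $X$ and $X+\omega_j$ lie in $Z_{\nu,i}$. By (\ref{eq_slope}), for small $\epsilon$, the number $\psi(X+\omega_j)$ then differs by at most $3\rho\gamma\le\delta$ from
\[\psi(X)+\omega_j=f_i(s_0+js_1)+\vartheta_i+\omega_j.\]
Because $f_i$ is an integer, replacing $s_0,s_1$ by $\bar s_0,\bar s_1$ changes this expression modulo $1$ by at most $nf_i/\Lambda\le\delta$. Replacing $\omega_j$ by $\bar\omega_j$ changes it by at most $\delta$. So (\ref{eq_pass2}) and (\ref{eq_dist}) give, for $\epsilon\le2\delta$,
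\[\dist(m(k_0+j),T)<(1+\epsilon)\Bigl(\frac{1-\eta}2-\delta\Bigr)\le\frac{1-\eta}2 .\]

It remains to bound the time. With $G=1$ in case (a), the choices of $k_0$ and $\nu$ give
\[k_0+j\le n+\frac{1+\log(Y_\nu/|\xi|)}{h_0},\qquad
\frac{Y_\nu}{|\xi|}\le\Lambda^{G-1}\max\Bigl\{\Lambda,\frac{2Y_0}{1-\eta}\Bigr\}.\]
Since $n$, $\log\Lambda$ and $\log Y_0$ are all $O(\log(1/\epsilon))$, the proof is complete. $\diamondsuit$

\subsection{Intervals of exceptional gains}

An $\epsilon$-uniform partition is also $\epsilon'$-uniform for $\epsilon'>\epsilon$. In the next two proofs it is therefore enough to treat small $\epsilon$.

\begin{Theorem}\label{th_all}
Let $\mathcal U$ be any finite alphabet with $d>2$. There are $\kappa,K>0$, depending only on $\mathcal U$, with the following property. For every $0<\epsilon\le1/2$ there is an $\epsilon$-uniform partition $\mathcal P$ for which (\ref{system}) is ULI in at most $K\log(1/\epsilon)$ steps for every $a$ with $|a|\le d-1+\kappa$. In particular
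\[E(\mathcal P)\supset\{a:\ d-1<|a|\le d-1+\kappa\}.\]
\end{Theorem}

\emph{Proof:} Let $\mathcal C=\{(u+u')/2:u,u'\in\mathcal U,\ u\ne u'\}$ and $b_0=d/2$, so that $1<b_0<d-1$. This determines $r$ and $\gamma$. Put
\[R=d(\gamma+1)+\max_{c\in\mathcal C}|c|+2.\]

We first choose $\tau\in[0,1]$, which will take care of the small orbits. Let $H=\tau+\frac12+\Z$, and let $\Delta$ be the least distance from $H$ of the points
\[\pm(d-1)w+c,\qquad w\in H\cap[-R,R],\quad c\in\mathcal C.\]
Since $\pm(d-1)\ne1$, only finitely many $\tau\in[0,1]$ give $\Delta=0$. Fix $\tau$ with $\Delta>0$. Next fix $\eta>0$ with $rd^2\eta<1$ and $(d+1)\eta<\Delta$. Finally fix $\kappa>0$ so small that $b=d-1+\kappa$ satisfies
\[\kappa R<\Delta/2,\qquad d-1-\kappa\geq b_0,\qquad b+1/b<d,\qquad(d-1)/b>1-\eta.\]
Take the partition given by Proposition \ref{prop_main} with $\alpha=2$ and any $a_*\in A$.

For small $\epsilon$, Lemma \ref{lem_diff}(i) settles the gains with $|a|\le d-1-\kappa$. Suppose then that $\bigl||a|-(d-1)\bigr|\le\kappa$, and consider an ambiguous pair of length $N\ge2$. For small $\epsilon$, Lemma \ref{lem_diff}(ii) and (\ref{eq_samecell}) give
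\begin{equation}\label{eq_notstopped}
c(k)\in\mathcal C,\qquad\dist(m(k),T)>\frac{1-\eta}2\qquad\text{for }0\le k<N.
\end{equation}

Suppose that $|m(0)|<\gamma+1$. Then $m(0)$ and $m(1)$ have modulus at most $R-2$. By (\ref{eq_notstopped}) they lie within $\eta/2$ of points $w,w'\in H\cap[-R,R]$. Therefore
\[\Delta\le|\sgn(a)(d-1)w+c(0)-w'|\le\kappa R+(d+1)\eta/2<\Delta,\]
a contradiction.

Hence $|m(0)|\ge\gamma+1$. Extend $m(0),\dots,m(N)$ to an orbit in any way. Its amplitude satisfies $|\xi|\ge1$, so it is stopped by time $O(\log(1/\epsilon))$. By (\ref{eq_notstopped}) this forces $N=O(\log(1/\epsilon))$. $\diamondsuit$

\medskip
For two opposite inputs we obtain an explicit range.

\begin{Theorem}\label{th_binary}
Let $\mathcal U=\{-d/2,d/2\}$ with $d>2$. Let $b>d-1$ satisfy $b+1/b<d$, and let $0<\epsilon\le1/2$.
\begin{enumerate}[(i)]
\item Suppose that $\eta(b)<b^{-2}$, that is, $d>(b+1)(1-b^{-2})$. Then there is an $\epsilon$-uniform partition for which (\ref{system}) is ULI for every $|a|\le b$, in at most $K\log(1/\epsilon)$ steps, where $K$ depends only on $b$ and $d$.
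\item Without the assumption in (i), let $d-1<|a_*|\le b$. Then there is an $\epsilon$-uniform partition $\mathcal P$ such that $a_*\in E(\mathcal P)$, and $E(\mathcal P)$ has Hausdorff dimension $1$ in every open interval contained in $\{d-1<|a|<b\}$.
\end{enumerate}
\end{Theorem}

\emph{Proof:} Put $\alpha=2$ in case (i) and $\alpha=1$ in case (ii). Since $d>b$, we always have $0<\eta(b)<1/(b+1)$. So in both cases we can choose $\eta$ with $\eta(b)<\eta<b^{-\alpha}$. Apply Proposition \ref{prop_main} with $\mathcal C=\{0\}$, $b_0=d/2$, $\tau=0$ and $R=1$, taking $a_*=b$ in case (i). For small $\epsilon$, Lemma \ref{lem_diff}(i) settles the gains with $|a|<b_0$.

Fix an integer $L\ge1$ with $d\,b_0^{-L}<\eta-\eta(b)$. Let $a\in A$, and consider an ambiguous pair of length $N\ge L$. For small $\epsilon$, Lemma \ref{lem_diff}(ii) gives $c(k)=0$ for $k<N$, so $m(k)=\xi a^k$ for $k\le N$, with $\xi=m(0)$. By Lemma \ref{lem_diff}(iii) and (\ref{eq_samecell}),
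\[\dist(\xi a^k,T)>\frac{1-\eta}2\qquad\text{for }0\le k\le N-L.\]
Since $0\in T$, this implies $|\xi|>(1-\eta)/2$. Thus Proposition \ref{prop_main} applies to the orbit $\xi a^k$, which is not stopped by time $N-L$.

In case (i) we conclude that $N=O(\log(1/\epsilon))$. In case (ii), $N$ is bounded in terms of $a$ and $\epsilon$ whenever the integers $\nu$ satisfying (\ref{eq_good}) form an infinite set with bounded gaps. For $a=a_*$ every $\nu$ satisfies (\ref{eq_good}). The statement on the dimension follows from Remark \ref{rem_digits}, because $a\mapsto\lambda\log|a|$ is bi-Lipschitz on each component of $A$. $\diamondsuit$

\begin{Remark}
It is essential that the small excesses in the cell lengths are allowed to add up. Let $a$ be transcendental with $|a|>d-1$, and suppose that $\sup_i|t_i-i|<\eta(a)/2$. By Kronecker's theorem the vectors $(\xi,\xi a,\dots,\xi a^N)$, $\xi\in\R$, are dense modulo $1$. So (\ref{eq_survive}) can be satisfied for every $N$, and the system is not ULI. This is the argument of \cite[Theorem 2]{DMB}. $\diamondsuit$
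\end{Remark}

\subsection{Arbitrary coarse partitions}

We now show that Theorem \ref{th_binary}(i) is close to the best possible, even when the cell lengths have no upper bound.

\begin{Theorem}\label{th_converse}
Let $\mathcal U$ be any finite alphabet with at least two elements, and let $\mathcal P$ be any coarse partition. Put
\[B=\bigl\{a\in\R:\ |a|>2,\ \eta(a)>(|a|-1)^{-2}\bigr\}.\]
Then $E(\mathcal P)\cap B$ is meagre and has Lebesgue measure zero. Moreover $E(\mathcal P)$ contains no gain with $|a|>d$.
\end{Theorem}

\emph{Proof:} Let $F_N$ be the set of $a\in B$ for which no $\xi$ satisfies (\ref{eq_survive}). It is closed in the open set $B$. By Lemma \ref{lem_amb}, $E(\mathcal P)\cap B\subset\bigcup_NF_N$. We show that no $a_*\in B$ is a Lebesgue density point of $F_N$. This implies that $F_N$ is null and nowhere dense.

Choose $2<g<|a_*|$ and $\delta>0$ with
\[\frac1{2(g-1)^2}+3\delta<\frac{\eta(a_*)}2.\]
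Since $\mathcal P$ is coarse, every real number is within $1/2$ of a point of
\[W=\{w:\dist(m_{a_*}+w,T)\ge1/2\}.\]
For large $R$ take $\hat a$ and $\xi$ from Lemma \ref{lem_pisot}. As $|\xi|\le R+2$, there is $0<\theta<1$, independent of $R$, such that $|a-\hat a|\le\theta/R$ implies $|\xi a^k-\xi\hat a^k|\le\delta$ for $k\le N$. For large $R$ these gains also satisfy $|m_a-m_{a_*}|\le\delta$ and $|\eta(a)-\eta(a_*)|\le2\delta$. Hence, for $k\le N$,
\[\dist(m_a+\xi a^k,T)\ge\frac12-\frac1{2(g-1)^2}-2\delta>\frac{1-\eta(a_*)}2+\delta\ge\frac{1-\eta(a)}2 .\]
So for all large $R$ the interval $[a_*-2/R,a_*+2/R]$ contains an interval of length $2\theta/R$ disjoint from $F_N$. This proves the first statement.

If $|a|>d$, choose two initial states in one cell with $z(0)=-d/a$. Apply the inputs $u_0+d$ and $u_0$ at time $0$, and equal inputs afterwards. The two trajectories coincide from time $1$ on, so the system is not ULI. $\diamondsuit$

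\medskip
For the uniform partition and $|a|>2$, the last statement is \cite[Theorem 6]{DMB}. We can now compare our two bounds. Let $\mu$ denote Lebesgue outer measure.

\begin{Corollary}\label{cor_measure}
Let $\mathcal U=\{-d/2,d/2\}$ with $d>3$. For every $\epsilon>0$,
\[\frac2d\ \le\sup_{\mathcal P\ \epsilon\text{-uniform}}\mu(E(\mathcal P))\ \le\sup_{\mathcal P\ \mathrm{coarse}}\mu(E(\mathcal P))\ \le\ \frac{2d}{(d-1)(d-3)}.\]
Both suprema are therefore $2/d+O(d^{-2})$ as $d\to\infty$, uniformly in $\epsilon$.
\end{Corollary}

\emph{Proof:} For $b=d-1+1/d$ we have $b+1/b<d$ and $b^2\eta(b)=b^2/(d^2+1)<1$. So Theorem \ref{th_binary}(i) gives the lower bound.

Now write $|a|=d-1+x$ and suppose that $x\ge d/((d-1)(d-3))$. Then $|a|>2$ and
\[\eta(a)=\frac x{d+x}\ge\frac1{(d-2)^2}>\frac1{(|a|-1)^2}.\]
So $a\in B$, and Theorem \ref{th_converse} gives the upper bound. $\diamondsuit$

\subsection{The delay}

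The order of the delay in Theorems \ref{th_all} and \ref{th_binary}(i) cannot be lowered.

\begin{Theorem}\label{th_delay}
Let $\mathcal U$ be any finite alphabet with at least two elements, and let $J$ be a nonempty open interval on which $|a|>\max\{1,d-1\}$. There is $K'>0$ such that the following holds for all sufficiently small $\epsilon$. If an $\epsilon$-uniform partition makes (\ref{system}) ULI in $N$ steps for every $a\in J$, then $N\ge K'\log(1/\epsilon)$.
\end{Theorem}

\emph{Proof:} Fix $a=p/q\in J$ in lowest terms with $1/|p|\le\eta(a)/2$. This is possible because $\eta(a)$ is bounded below by a positive constant on a compact subinterval of $J$. Let $\epsilon\le1$, and number the thresholds so that $t_0\le m_a<t_1$.

Apply Lemma \ref{lem_rational} with $\vartheta=t_0+\frac12-m_a$, and put $\xi=q^Ns$. For $k\le N$ the points $m(k)=m_a+\xi a^k$ satisfy
\[|m(k)-m_a|\le|p|^N,\qquad\dist(m(k),t_0+\Z)\ge\frac12-\frac{\eta(a)}4.\]
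Let $t_i$ be a threshold nearest to $m(k)$. Then $|i|\le|t_i-t_0|\le|p|^N+3$, and $|t_i-t_0-i|\le\epsilon|i|$. Consequently
\[\dist(m(k),T)\ge\frac12-\frac{\eta(a)}4-\epsilon(|p|^N+3).\]
By Lemma \ref{lem_amb}, ULI in $N$ steps requires $\epsilon(|p|^N+3)\ge\eta(a)/4$. Since $a$ and $p$ do not depend on $\epsilon$, the claim follows. $\diamondsuit$

\section{Examples}

\begin{Example}
Let $\mathcal U=\{-2,2\}$, so that $d=4$, and let $a=\pi$. With the uniform partition the system is not ULI, because $\pi$ is transcendental and exceeds $d-1=3$. Now $b=3.38$ satisfies $b+1/b<4$ and $b^2\eta(b)<0.992$. By Theorem \ref{th_binary}(i), for every $\epsilon>0$ some $\epsilon$-uniform partition makes the system ULI for $a=\pi$, and for every other gain in $[-3.38,3.38]$ as well. None of its cells is shorter than those of the uniform partition. $\diamondsuit$
\end{Example}

\begin{Example}\label{ex_ten}
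Let $\mathcal U=\{-5,5\}$, so that left D-invertibility holds for $|a|\le9$. For every $\epsilon>0$, Theorems \ref{th_binary} and \ref{th_converse} give the following picture.
\begin{itemize}
\item One $\epsilon$-uniform partition makes every gain with $9<|a|\le9.12$ exceptional.
\item For every coarse partition, the exceptional gains with $|a|\ge9.16$ form a null and meagre set.
\item For a suitable $\epsilon$-uniform partition, that set contains any one prescribed gain in $[9.16,9.89]$, and it has Hausdorff dimension $1$ in every open subinterval of this range.
\item No coarse partition has an exceptional gain with $|a|>10$. $\diamondsuit$
\end{itemize}
\end{Example}

\section{Conclusions}

The equivalence of left invertibility and left D-invertibility for almost every gain relies on the periodicity of the quantizer. For every alphabet with $d>2$ it fails on intervals of gains, for partitions whose cell lengths are arbitrarily close to $1$. What remains true for all coarse partitions is Theorem \ref{th_converse}, and Corollary \ref{cor_measure} shows that this weaker statement is asymptotically sharp for two opposite inputs.

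Three cases are left open. For the alphabet $\{\pm d/2\}$, we have not determined which intervals of gains with $|a|^{-2}\le\eta(a)\le(|a|-1)^{-2}$ can be exceptional. For the same alphabet and a single prescribed gain, we have not treated the range $|a|\le d\le|a|+1/|a|$. Finally, our construction does not cover alphabets with $d\le2$, for which the critical gain $d-1$ is not expanding.

\section{Notations}

\begin{enumerate}
\item $\mathcal P$, $t_i$, $T$, $q_{\mathcal P}$: the partition, its thresholds and its quantizer (Definition \ref{def_partition});
\item $d$, $\eta(a)$: the minimum distance in $\mathcal U$, and the number $1-d/(|a|+1)$;
\item $E(\mathcal P)$: the exceptional set (Definition \ref{def_exc});
\item $z$, $m$ and $v$, $c$: difference and midpoint of two states, and of two inputs;
\item $m_a$: the fixed point of $m\mapsto am+u_0+d/2$;
\item $\|\cdot\|$: the distance to the nearest integer;
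\item $A$, $\mathcal C$, $r$: the gains $b_0\le|a|\le b$, the set of midpoint inputs, and its cardinality;
\item $\xi$, $\beta(k)$, $\gamma$: the amplitude of an orbit, its bounded part, and a bound for the latter (equation (\ref{eq_orbit}));
\item $f_i$, $\zeta_i$, $\vartheta_i$, $Z_{\nu,i}$: the integer frequencies, break points, phases and zones in the proof of Proposition \ref{prop_main};
\item $\lambda$, $\Lambda$: the base frequency, and the ratio at which the zones repeat;
\item $\mu$: Lebesgue outer measure.
\end{enumerate}

\end{document}
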